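\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\swap}{\mathit{swap}}
\newcommand{\psb}{\texttt{PSB}}
\newcommand{\fb}{\texttt{FB}}
\newcommand{\dr}{\texttt{DR}}

\title{The Swap Core of Rank Aggregation Is Non-Empty\\ up to Lower-Order Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking of $m$ candidates decides $N=\binom m2$ pairwise comparisons. When weighted input rankings are aggregated proportionally, a group of weight $\alpha$ should control $\alpha N$ of them. We ask whether a single output ranking can be stable against all groups at once. A group \emph{blocks} the output if it can propose a ranking that each of its members would still prefer after the other input rankings have changed $(1-\alpha)N$ comparisons. The unblocked rankings form the \emph{swap core}, a relaxation of the core known from committee voting. Our main result is that every profile has a ranking in the swap core up to an additive error of $m^{3/2}\sqrt{\ln m}$ comparisons, which is a vanishing fraction of $N$. For $n$ input rankings, the error is also at most $n(m-1)/2$. The key step is an exact theorem: some lottery between one ranking and its reverse is always unblocked. In contrast to general lotteries, these lotteries can be rounded to a single ranking. For the more demanding core of Fain, Munagala, and Shah, we obtain a single ranking that is a $6/5$-approximation, up to an additive error of the same order. This approximation extends to voter-specific values on pairs, provided that no candidate accounts for a large share of a voter's values. Our results concern existence; we do not give polynomial-time rules.
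\end{abstract}

\section{Introduction}

Suppose that a leaderboard of AI models is compiled from many benchmarks. Each benchmark ranks the models and has a weight that reflects its importance. Suppose further that benchmarks with 95\% of the weight could agree on a different leaderboard, which gives each of them an additional 20\% of all pairwise comparisons. The published leaderboard is then hard to defend. It cannot even be explained as a concession to the remaining benchmarks, because these could change 5\% of the comparisons in the new leaderboard and the others would still gain.

Objections of this kind are not addressed by the existing axioms for proportional rank aggregation. This line of work was started by \citet{LPW24}, who measure the utility of an input ranking by the number of pairs of candidates on which it agrees with the output. They ask that an input ranking of weight $\alpha$ receive an $\alpha$ fraction of the $N=\binom m2$ pairs. \citet{Led25} gave the first rules that achieve this, the Proportional Sequential Borda rule (\psb) and the Flow-adjusting Borda rule (\fb). He also proved guarantees for groups, but these depend only on the weight of a group and not on what the group could achieve together. As a result, even the strongest of his axioms can be satisfied by a ranking that is almost the worst possible for everyone (Example~\ref{ex:weak}).

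The classical notion that takes the options of a group into account is the \emph{core}. An outcome is in the core if no group can use its proportional share to make all of its members better off. \citet{Led25} asks whether core stability can be brought to rank aggregation, and whether groups of similar rankings can be given stronger guarantees.

The main obstacle is a lack of convexity. Approximate core outcomes are commonly found by maximizing Nash welfare, relying on the fact that the feasible outcomes are close to a convex set \citep{FMS18}. This fails for rankings, even when there are many candidates. There are profiles with three input rankings for which every output ranking gives some input ranking $\Omega(m^2)$ less utility than the Nash lottery does (Example~\ref{ex:nonconvex}). It is therefore unclear whether any notion of the core can be satisfied with an error of $o(m^2)$.

\paragraph{Our Contribution.}
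We show that this is possible for the notion suggested by the leaderboard example. A coalition of weight $\alpha$ \emph{blocks} a ranking if it can propose another ranking that increases the utility of each member by more than $(1-\alpha)N$, the share of all other input rankings. The \emph{swap core} consists of the unblocked rankings. This one condition contains proportionality for individual rankings and weak Pareto optimality as its two extreme cases. Our results are as follows.

\begin{itemize}
\item We first show that \psb{} and \fb{} violate the swap core by $\Omega(m^2)$ comparisons (Proposition~\ref{prop:psb}).

\item We then introduce the Deviate-and-Repair rule, which returns a lottery between one ranking and its reverse. We prove that it always finds such a lottery that is exactly in the swap core (Theorem~\ref{thm:lottery}).

\item These lotteries can be rounded, which yields our main result (Theorem~\ref{thm:main}). Every profile with $n$ input rankings has a Pareto-optimal ranking that is in the swap core up to an additive error of
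\[\Delta=\min\bigl\{n(m-1)/2,\; m^{3/2}\sqrt{\ln m}\bigr\}.\]
Up to the same error, this ranking meets the core condition of committee voting for all coalitions of weight at most $1/2$. The allowance $(1-\alpha)N$ cannot be reduced by any constant factor (Remark~\ref{rem:tight}). As a consequence of the theorem, if a group of weight $\alpha$ lies within swap distance $r$ of some ranking, then \emph{every} member has utility at least $\alpha N-3r-\Delta$ (Corollary~\ref{cor:cohesive}).

\item Finally, we consider the more demanding core of \citet{FMS18}, in which a deviating coalition has its utilities multiplied by $\alpha$. The average-utility bound of \citet{Led25} approximates this core within a factor of $4$, and a random ranking achieves a factor of $2$, both up to lower-order terms. We show that a factor of $6/5$ is attainable up to lower-order terms (Theorem~\ref{thm:scaled}). This holds even if voters assign their own values to pairs, as long as no candidate carries a large share of these values.
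\end{itemize}

These results have two limitations. The swap core is a relaxation both of the committee core and of the core of \citet{FMS18}, and we do not settle whether the latter can be achieved with factor $1$. Moreover, our rankings satisfy individual proportionality only up to an additive error, whereas \psb{} and \fb{} satisfy it exactly and can be computed efficiently.

\paragraph{Related Work.}
The closest works are those of \citet{LPW24} and \citet{Led25}, whose model we use. \citet{ALS26} extend the axioms of the latter paper to utilities that emphasize the top of the output ranking. Proportionality has also been studied for linear ranking rules \citep{BBFW26} and for outputs that consist of several rankings \citep{HLM+26}. \citet{ALP+25} require each prefix of the output to be a proportional committee, and \citet{MK26} adapt the proportional veto core to rankings. We are not aware of an earlier core existence result for a single ranking under pairwise utilities.

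In approval-based committee voting, the core was introduced by \citet{ABC+17}. It was approximated within a factor of $2$ by \citet{PS20} and recently shown to be non-empty by \citet{BGP26}. These results do not apply here, since a committee of pairs need not be transitive. \citet{FMS18} approximate their core under matroid constraints, matching constraints, and packing constraints with large right-hand sides. Transitivity is not of any of these forms.

Our definition builds on two known ideas. That a coalition should count only on what it can secure against every response of the others goes back to \citet{Aum61}. That the others should keep their proportional share during a deviation underlies the restrained core of \citet{MMS23}; see also \citet{MPS24}. In the restrained core, the others fix a part of the \emph{current} outcome. For rankings, this leaves almost no deviations, because the $m-1$ adjacent pairs already determine the whole ranking. We instead let the others modify the \emph{proposed} ranking.

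\section{Preliminaries}

Let $C$ be a set of $m\ge2$ candidates and let $N=\binom m2$. A \emph{ranking} is a strict linear order on $C$, written from best to worst. A \emph{profile} assigns non-negative weights with sum $1$ to the rankings. We index the rankings of positive weight by a set $V$ of $n$ \emph{voters}, where voter $i$ has the ranking $\succ_i$ and the weight $w_i$. A \emph{coalition} is a non-empty set $S\subseteq V$, and $w(S)=\sum_{i\in S}w_i$ is its weight. We need not consider groups that contain only a part of a voter's weight, since including the rest only strengthens the group's claim.

The \emph{swap distance} $\swap(\succ,\rhd)$ counts the pairs of candidates that $\succ$ and $\rhd$ order differently. The \emph{Kemeny utility} of voter $i$ for an output ranking $\rhd$ is $u_i(\rhd)=N-\swap(\succ_i,\rhd)$. For a lottery $p$ over rankings, $u_i(p)$ is the expected utility. We view rankings as degenerate lotteries.

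We use Kemeny utilities unless stated otherwise, but some results hold more generally. A \emph{pairwise utility} has the form $u_i(\rhd)=\sum_{x\rhd y}c_i(x,y)$, where the values $c_i(x,y)\ge0$ are defined on ordered pairs of distinct candidates and have a positive total $U_i$. For $\kappa\in(0,1]$, the utilities are \emph{$\kappa$-spread} if
\[\sum_{y\ne x}\bigl(c_i(x,y)+c_i(y,x)\bigr)\le\kappa U_i\qquad\text{for all $i\in V$ and $x\in C$.}\]
Pairwise utilities can express ties, incomplete rankings, and preference intensities. Kemeny utilities are the case in which $c_i(x,y)=1$ if $x\succ_i y$ and $c_i(x,y)=0$ otherwise. They have $U_i=N$ and are $\frac2m$-spread. In the proofs, we use the normalized utilities $v_i=u_i/U_i\in[0,1]$.

\subsection{Core Axioms}

The basic axiom of \citet{Led25}, called uPJR, requires that $u_i(\rhd)\ge\lfloor w_iN\rfloor$ for all $i\in V$. Equivalently, the other voters may move the output at most $\lceil(1-w_i)N\rceil$ swaps away from $\succ_i$. We apply this reasoning to an arbitrary coalition and an arbitrary proposal.

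\begin{definition}[Swap Core]
Let $\Delta\ge0$. A coalition $S$ \emph{$\Delta$-blocks} a lottery $p$ via a ranking $\rhd'$ if
\[u_i(\rhd')-(1-w(S))\,N>u_i(p)+\Delta\qquad\text{for all }i\in S.\]
The \emph{$\Delta$-swap core} consists of the lotteries that no coalition $\Delta$-blocks. We omit $\Delta$ if it is $0$.
\end{definition}

The members of a blocking coalition thus prefer every ranking within $(1-w(S))N$ swaps of $\rhd'$ to $p$. For $S=\{i\}$, the $\Delta$-swap core requires that $u_i(p)\ge w_iN-\Delta$. For $S=V$, it requires that no ranking improves every voter by more than $\Delta$.

There are two more generous ways to value a deviation. In the core of committee voting, $S$ may choose any set of at most $w(S)N$ ordered pairs, and each member counts the chosen pairs with which it agrees. Such a set is worth at most $w(S)N$ to any voter. Hence, the next condition rules out these deviations, up to $\Delta$, for all coalitions of weight at most $1/2$.

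\begin{definition}[Minority Protection]
A lottery $p$ \emph{$\Delta$-protects minorities} if every coalition $S$ has a member $i$ with $u_i(p)\ge\min\{w(S),\frac12\}\cdot N-\Delta$. We again omit $\Delta$ if it is $0$.
\end{definition}

The second way is due to \citet{FMS18}, who multiply the utilities of a deviating coalition by its weight.

\begin{definition}[Scaled Core]
A lottery $p$ is in the \emph{$(\gamma,\delta)$-scaled core} if there are no coalition $S$ and ranking $\rhd'$ such that $w(S)\,v_i(\rhd')>\gamma\,(v_i(p)+\delta)$ for all $i\in S$.
\end{definition}

The $(1,0)$-scaled core is contained in the swap core because $\alpha v\ge v-(1-\alpha)$ for all $\alpha,v\in[0,1]$. The next example shows that the swap core already captures something that the earlier axioms miss.

\begin{example}[Group proportionality without stability]\label{ex:weak}
The axiom sPJR of \citet{Led25} requires, for each coalition $S$, that there are at least $\lfloor w(S)N\rfloor$ pairs on which the output agrees with some member of $S$. For $a\in\{1,\dots,m-1\}$, obtain $\succ_a$ from $x_1,\dots,x_m$ by moving $x_a$ to the bottom, and let $w_a=(m-a)/N$. The output $x_m,\dots,x_1$ agrees with $\succ_a$ exactly on the $m-a$ pairs $\{x_a,x_b\}$ with $b>a$. These sets of pairs are disjoint, so sPJR holds. However, every voter has utility at most $m-1$, while $x_1,\dots,x_m$ gives every voter at least $N-(m-1)$. Hence, $V$ $\Delta$-blocks the output whenever $\Delta<N-2(m-1)$.
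\end{example}

\section{Known Rules and the Swap Core}

We begin by explaining why a new approach is needed. For our first result, we need only the following facts about \psb{} and \fb. Both rules give voter $i$ an initial budget of $w_iN$ and fill the output ranking from the top. In each round, they select a remaining candidate with maximal budget-weighted Borda score among the remaining candidates, and they then reduce the budgets. In round $t\le m-3$, no voter pays more than a $4/(m-t+1)$ fraction of its current budget. \citet{Led25} establishes this bound for both rules when proving their average-utility guarantees.

\begin{proposition}\label{prop:psb}
For every sufficiently large multiple $m$ of $60$, there is a profile for which neither \psb{} nor \fb{} returns a ranking in the $(m^2/500)$-swap core.
\end{proposition}
\begin{proof}
Let $m=2k$ and split the candidates into $X=\{x_1,\dots,x_k\}$ and a set $Y$ of size $k$. The profile is the distribution of the following random ranking. Each candidate in $Y$ is independently \emph{high} with probability $2/3$ and \emph{low} otherwise. The ranking lists the high candidates in uniformly random order, then $x_1,\dots,x_k$, and then the low candidates in uniformly random order.

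We claim that both rules select their first $k/30$ candidates from $X$. Suppose that this holds for the first $j<k/30$ rounds. Every voter has then spent at most a fraction $4j/(m-j+1)\le4/59$ of its initial budget. Under the weights $w$, the first remaining candidate of $X$ has Borda score $(k-j-1)+k/3\ge13k/10$. Each candidate in $Y$ has score $\frac23(k-j)+\frac{k-1}2<7k/6$. Since $\frac{55}{59}\cdot\frac{13}{10}>\frac76$, the next candidate is also from $X$.

Let $\rhd$ be the output of either rule. Obtain $\rhd'$ by putting all of $Y$ above all of $X$, without changing the order within either set. For $y\in Y$, let $n_y\in[k/30,k]$ be the number of candidates from $X$ that $\rhd$ puts above $y$. The gain of a voter from $\rhd'$ is $\sum_{y\in Y}\sigma_yn_y$, where $\sigma_y=1$ if $y$ is high and $\sigma_y=-1$ otherwise. This sum has mean at least $k^2/90$ and variance at most $k^3$. By Chebyshev's inequality, the voters who gain more than $k^2/100=m^2/400$ form a coalition $S$ with $1-w(S)=O(1/m)$. As $(1-w(S))N=O(m)$, this coalition $(m^2/500)$-blocks $\rhd$ for large $m$.
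\end{proof}

A natural alternative is to take a lottery that maximizes the Nash welfare $\sum_iw_i\log u_i$, which lies in the $(1,0)$-scaled core \citep[see][]{FMS18}, and to round it. However, this lottery can be far from every ranking.

\begin{example}[The Nash lottery cannot be rounded]\label{ex:nonconvex}
Split the candidates into blocks $X,Y,Z$ of size $k$, each with a fixed internal order. Three voters of equal weight report $XYZ$, $YZX$, and $ZXY$. For an output ranking, let $\pi_1$, $\pi_2$, and $\pi_3$ be the fractions of the pairs in $Z\times X$, $X\times Y$, and $Y\times Z$ whose first entry is ranked higher. Transitivity implies that $\pi_1+\pi_2+\pi_3\le2$. From the pairs between blocks, voter $i$ obtains the utility $k^2(1-\pi_i+\sum_{j\ne i}\pi_j)$, so these utilities sum to at most $5k^2$. The uniform lottery over the three input rankings gives each voter $\frac53k^2$ and all pairs within blocks. It therefore maximizes the Nash welfare.

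Now, independent random variables $\xi_1,\xi_2,\xi_3$ without ties always satisfy
\[\min\{\Pr(\xi_1<\xi_2),\Pr(\xi_2<\xi_3),\Pr(\xi_3<\xi_1)\}\le(\sqrt5-1)/2\]
\citep{ST59,Try61}. Applying this to the positions of one random candidate from each block gives $\min_j\pi_j<0.62$. The voter $i$ with the largest $\pi_i$ thus obtains at most $k^2(1+\min_j\pi_j)<1.62k^2$ between blocks. This is more than $0.04k^2$ below its utility in the lottery.
\end{example}

\section{The Deviate-and-Repair Rule and the Swap Core}

In view of Example~\ref{ex:nonconvex}, we work with a small class of lotteries that can always be rounded. For a ranking $\rhd$ and $\eta\in[0,\frac12]$, the \emph{reversal lottery} $(\rhd,\eta)$ returns the reverse of $\rhd$ with probability $\eta$ and $\rhd$ otherwise. The normalized utilities of a ranking and its reverse sum to $1$, so
\begin{equation}\label{eq:rev}
v_i(\rhd,\eta)=\eta+(1-2\eta)\,v_i(\rhd)=\tfrac12+(1-2\eta)\bigl(v_i(\rhd)-\tfrac12\bigr).
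\end{equation}
Increasing $\eta$ thus pulls all utilities towards $\frac12$. The set of reversal lotteries is not convex. We will nevertheless show that it always meets the swap core.

Our proof uses the geometry of the swap distance. Let $d(i,j)=\swap(\succ_i,\succ_j)/N$. For all voters $i,j$ and lotteries $p$, we have
\begin{equation}\label{eq:metric}
|v_i(p)-v_j(p)|\;\le\;d(i,j)\;\le\;\min\bigl\{v_i(p)+v_j(p),\;2-v_i(p)-v_j(p)\bigr\}.
\end{equation}
The first inequality holds because pairs on which $i$ and $j$ agree contribute equally to both utilities. The second holds because, on each pair on which they disagree, every ranking agrees with one of them and disagrees with the other. These inequalities give two necessary conditions for blocking.

\begin{lemma}\label{lem:block}
If $S$ blocks a lottery $p$, then $v_i(p)<w(S)$ and $d(i,j)<w(S)$ for all $i,j\in S$. If $p$ also protects minorities, then $w(S)>\frac12$.
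\end{lemma}
\begin{proof}
Let $S$ block $p$ via $\rhd'$. Then $v_i(p)+1-v_i(\rhd')<w(S)$ for all $i\in S$, so $v_i(p)<w(S)$. Applying \eqref{eq:metric} to $p$ and to $\rhd'$ gives
\[2d(i,j)\le v_i(p)+v_j(p)+2-v_i(\rhd')-v_j(\rhd')<2w(S).\]
If $p$ protects minorities, some $i\in S$ satisfies $\min\{w(S),\frac12\}\le v_i(p)<w(S)$, so $w(S)>\frac12$.
\end{proof}

When a majority deviates, its proposal may no longer protect minorities. The next lemma shows that this can be repaired with a reversal probability that is at most the weight of the voters left out.

\begin{lemma}\label{lem:repair}
Suppose that $p$ protects minorities and that $S$ blocks $p$ via $\rhd$. Let $\varepsilon=1-w(S)$. Then there are a set $F\subseteq V\setminus S$ and a number $\eta$ with $0\le\eta\le w(F)\le\varepsilon<\frac12$ such that $(\rhd,\eta)$ protects minorities. Moreover, if $F\ne\emptyset$, then $b=\max_{i\in F}v_i(\rhd)$ satisfies
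\begin{equation}\label{eq:tight}
b<w(F)=b+\eta(1-2b).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:block} gives $\varepsilon<\frac12$. For a coalition $B$, let $b_B=\max_{i\in B}v_i(\rhd)$, and call $B$ \emph{deficient} if $b_B<\min\{w(B),\frac12\}$. If no coalition is deficient, we take $F=\emptyset$ and $\eta=0$.

A coalition $B$ that meets $S$ is not deficient. Indeed, some $i\in B\cap S$ has $v_i(p)\ge\min\{w(B\cap S),\frac12\}$. Since $w(B)\le w(B\cap S)+\varepsilon$, it follows that $v_i(\rhd)>v_i(p)+\varepsilon\ge\min\{w(B),\frac12\}$.

Every deficient coalition $B$ therefore satisfies $B\subseteq V\setminus S$ and $b_B<w(B)\le\varepsilon<\frac12$. Let $\eta_B=(w(B)-b_B)/(1-2b_B)$. Then $0<\eta_B<\frac12$ and $w(B)=\eta_B+(1-2\eta_B)b_B\ge\eta_B$. We choose a deficient coalition $F$ with maximal $\eta_F$ and set $\eta=\eta_F$, which gives \eqref{eq:tight}. Under $(\rhd,\eta)$, each deficient coalition $B$ has a member with utility $b_B+\eta(1-2b_B)\ge w(B)$. All other coalitions remain protected because $v_i(\rhd,\eta)\ge\min\{v_i(\rhd),\frac12\}$ by \eqref{eq:rev}.
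\end{proof}

We can now define the \emph{Deviate-and-Repair rule} (\dr). It starts with a reversal lottery $p_0$ with $\eta=\frac12$. This lottery gives every voter the normalized utility $\frac12$, so it protects minorities. In round $k\ge1$, the rule returns $p_{k-1}$ if no coalition blocks it. Otherwise, it picks any coalition $S_k$ that blocks $p_{k-1}$ via some ranking $\rhd_k$. It then obtains $F_k$ and $\eta_k$ from Lemma~\ref{lem:repair} and continues with $p_k=(\rhd_k,\eta_k)$.

\begin{example}[The Deviate-and-Repair rule]
Consider the rankings
\[{\succ_1}=x_2,x_1,x_3,x_4,x_5,\qquad{\succ_2}=x_1,x_2,x_3,x_5,x_4,\qquad{\succ_3}=x_5,x_4,x_3,x_2,x_1\]
with weights $0.4$, $0.4$, and $0.2$. The coalition $\{1,2\}$ blocks $p_0$ via $x_1,\dots,x_5$, which has the normalized utilities $(0.9,0.9,0)$. The repair uses $F_1=\{3\}$ and $\eta_1=0.2$, and it results in $(0.74,0.74,0.2)$. Next, all three voters block via $x_2,x_3,x_1,x_5,x_4$. This ranking has the utilities $(0.8,0.8,0.3)$ and needs no repair. By Lemma~\ref{lem:block}, only $V$ could block it. This is impossible because $d(1,3)=0.9$, so every ranking satisfies $v_1+v_3\le1.1$.
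\end{example}

The difficulty is to show that \dr{} does not cycle. A voter who is left out of $S_k$ may lose almost all of its utility, and it may later join other such voters in a new deviation. We prove that these voters can never block on their own, even if they have grown into a majority.

\begin{lemma}\label{lem:key}
If \dr{} finds blocking coalitions $S_1,\dots,S_K$ in its first $K$ rounds, then $S_1\cap\dots\cap S_K\ne\emptyset$.
\end{lemma}
\begin{proof}
Let $H_0=V$ and $H_k=S_1\cap\dots\cap S_k$. Assume for contradiction that $K$ is the first round with $H_K=\emptyset$. We write $S=S_K$ and $\alpha=w(S)$, and we note that $\alpha>\frac12$ by Lemma~\ref{lem:block}. Apart from $K$ itself, all rounds considered below lie in $\{1,\dots,K-1\}$.

\medskip
\emph{Step 1: The voters who are never left out.}
Let $\varepsilon_k=1-w(S_k)$. We define $a_0=0$ and
\[A_k=a_{k-1}+\varepsilon_k,\qquad a_k=(1-2\eta_k)A_k.\]
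All of these numbers are non-negative. By the definition of blocking and \eqref{eq:rev}, an induction on $k$ shows that
\begin{equation}\label{eq:level}
v_h(\rhd_k)>\tfrac12+A_k\quad\text{and}\quad v_h(p_k)\ge\tfrac12+a_k\qquad\text{for all }h\in H_k.
\end{equation}
Since $H_k\ne\emptyset$, we have $A_k<\frac12$. Together with $\eta_k\le w(F_k)\le\varepsilon_k$, this gives
\begin{equation}\label{eq:inc}
a_k-a_{k-1}=\varepsilon_k-2\eta_kA_k\ge\varepsilon_k-w(F_k)\ge0.
\end{equation}
Further, \eqref{eq:metric} and \eqref{eq:level} imply that
\begin{equation}\label{eq:diam}
d(g,h)<1-2A_k\qquad\text{for all }g,h\in H_k.
\end{equation}
If $F_k\ne\emptyset$, let $b_k=\max_{j\in F_k}v_j(\rhd_k)$. Then $b_k<\varepsilon_k\le A_k$, so \eqref{eq:metric} and \eqref{eq:level} also give
\begin{equation}\label{eq:far}
d(j,h)>\tfrac12+A_k-b_k>\tfrac12\qquad\text{for all }j\in F_k\text{ and }h\in H_k.
\end{equation}

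\medskip
\emph{Step 2: Crashes happen only early.}
We call round $k$ a \emph{crash} if $F_k\cap H_{k-1}\ne\emptyset$. In such a round, a voter who has never been left out falls so far that it causes the repair. We claim that every crash $k$ satisfies
\begin{equation}\label{eq:crash}
A_t<\tfrac14\ \text{ for all rounds }t<k\qquad\text{and}\qquad 1-w(H_{k-1})\le2a_{k-1}.
\end{equation}
To see this, pick $j\in F_k\cap H_{k-1}$ and $h\in H_k$. Both voters belong to $H_t$ for all $t<k$. By \eqref{eq:diam} and \eqref{eq:far}, we get $\frac12<d(j,h)<1-2A_t$, which is the first statement. It follows that $a_t-a_{t-1}=\varepsilon_t-2\eta_tA_t\ge\varepsilon_t/2$ for all $t<k$. Hence, $1-w(H_{k-1})\le\sum_{t<k}\varepsilon_t\le2a_{k-1}$.

\medskip
\emph{Step 3: The weight of $S$.}
Let $D_t=S\cap(H_{t-1}\setminus H_t)$ be the set of members of $S$ who are first left out in round $t$. These sets partition $S$ because $S\cap H_{K-1}=\emptyset$. Both $D_t$ and $F_t$ lie outside $S_t$. Thus, $w(D_t)\le\varepsilon_t$, and \eqref{eq:inc} shows that
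\begin{equation}\label{eq:pay}
w(D_t)\le\varepsilon_t-w(F_t)\le a_t-a_{t-1}\qquad\text{whenever }D_t\cap F_t=\emptyset.
\end{equation}
Let $\ell$ be the last round with $D_\ell\ne\emptyset$. If $D_t\cap F_t=\emptyset$ for all $t<\ell$, then $\alpha\le a_{\ell-1}+\varepsilon_\ell=A_\ell<\frac12$, which is false. So there is a last round $k<\ell$ with $D_k\cap F_k\ne\emptyset$, and this round is a crash.

We abbreviate $A=A_k$, $b=b_k$, $\eta=\eta_k$, and $\varepsilon=\varepsilon_k$. Using \eqref{eq:crash} for the rounds before $k$ and \eqref{eq:pay} for the rounds strictly between $k$ and $\ell$, we obtain
\[\alpha\le2a_{k-1}+\varepsilon+(a_{\ell-1}-a_k)+w(D_\ell).\]
By definition, $2a_{k-1}+\varepsilon-a_k=A-\varepsilon+2\eta A$. Moreover, $\varepsilon\ge w(F_k)=b+\eta(1-2b)$ by \eqref{eq:tight}. Therefore,
\begin{equation}\label{eq:alpha}
\alpha\le A-b+\eta\,(2A+2b-1)+a_{\ell-1}+w(D_\ell).
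\end{equation}

\medskip
\emph{Step 4: The coalition $S$ does not block.}
Fix a voter $h\in D_\ell$. Since $\ell>k$, we have $h\in H_k$. We distinguish two cases according to the sign of $2A+2b-1$.

First, suppose that $A+b\le\frac12$. Because $a_{\ell-1}+w(D_\ell)\le A_\ell<\frac12$, inequality \eqref{eq:alpha} gives $\alpha<\frac12+A-b$. For any $j\in D_k\cap F_k$, it then follows from \eqref{eq:far} that $d(j,h)>\alpha$. As $j$ and $h$ both belong to $S$, this contradicts Lemma~\ref{lem:block}.

Second, suppose that $A+b>\frac12$. Since $b<A$, we have $A>\frac14$, so round $\ell$ is not a crash by \eqref{eq:crash}. In particular, $D_\ell\cap F_\ell=\emptyset$. By \eqref{eq:pay} and \eqref{eq:inc}, we get $a_{\ell-1}+w(D_\ell)\le a_\ell\le a_{K-1}$. Using $\eta\le\frac12$ in \eqref{eq:alpha} now yields
\[\alpha\le2A-\tfrac12+a_{K-1}.\]
Pick any $g\in H_{K-1}\subseteq H_k$. By \eqref{eq:metric}, \eqref{eq:level}, and \eqref{eq:diam},
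\[v_h(p_{K-1})\ge v_g(p_{K-1})-d(g,h)>\tfrac12+a_{K-1}-(1-2A)\ge\alpha.\]
As $h\in S$ and $S$ blocks $p_{K-1}$, this again contradicts Lemma~\ref{lem:block}.
\end{proof}

\begin{theorem}\label{thm:lottery}
For every profile, \dr{} terminates, no matter which blocking coalitions it picks. It returns a reversal lottery that is in the swap core and protects minorities.
\end{theorem}
\begin{proof}
Every lottery $p_k$ protects minorities by Lemma~\ref{lem:repair}, and the rule stops only at an unblocked lottery. Suppose that it runs forever. Since $V$ is finite, Lemma~\ref{lem:key} gives a voter $h$ who belongs to all coalitions $S_k$. By \eqref{eq:rev} and $\eta_k\le1-w(S_k)$, we have
\[v_h(p_k)\ge v_h(\rhd_k)-\eta_k>v_h(p_{k-1})+1-w(S_k)-\eta_k\ge v_h(p_{k-1}).\]
Hence, no lottery occurs twice. However, $p_k$ is determined by $\rhd_k$ and $F_k$, since $\eta_k$ is either $0$ or given by \eqref{eq:tight}. There are only finitely many such pairs, a contradiction.
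\end{proof}

It remains to round a reversal lottery to a single ranking. We do this by building the ranking at both ends, a construction that is familiar from single-peaked preferences. It makes all utilities linear in $m-1$ unconstrained binary choices, so that standard rounding arguments apply. We state the result for general pairwise utilities and define
\[\delta(n,\kappa)=\min\Bigl\{\frac{n\kappa}2,\;\sqrt\kappa+\frac12\sqrt{\kappa\ln(1/\kappa)}\Bigr\}.\]

\begin{lemma}\label{lem:round}
Suppose that the voters have $\kappa$-spread pairwise utilities, and let $p$ be a reversal lottery. There are a ranking $\rhd^*$, a set $E\subseteq V$, and a number $\lambda\ge0$ such that $\lambda+w(E)\le\delta(n,\kappa)$ and $v_i(\rhd^*)\ge v_i(p)-\lambda$ for all $i\in V\setminus E$.
\end{lemma}
\begin{proof}
Let $p=(\rhd,\eta)$ with ${\rhd}=x_1,\dots,x_m$. For $\chi=(\chi_2,\dots,\chi_m)\in\{0,1\}^{m-1}$, we build a ranking $\rhd_\chi$ as follows. We start with the list that contains only $x_1$. For $t=2,\dots,m$, we add $x_t$ at the top if $\chi_t=1$ and at the bottom otherwise. For $s<t$, the ranking $\rhd_\chi$ puts $x_t$ above $x_s$ if and only if $\chi_t=1$. Consequently,
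\[v_i(\rhd_\chi)=v_i(\rhd)+\sum_{t=2}^m\chi_tg_{it},\qquad\text{where }g_{it}=\frac1{U_i}\sum_{s<t}\bigl(c_i(x_t,x_s)-c_i(x_s,x_t)\bigr).\]
The all-ones vector gives the reverse of $\rhd$, so $v_i(p)=v_i(\rhd)+\eta\sum_tg_{it}$. Moreover, $|g_{it}|\le\kappa$ and $\sum_t|g_{it}|\le1$, and hence $\sum_tg_{it}^2\le\kappa$.

For the first bound, consider the polytope of all $\chi\in[0,1]^{m-1}$ with $\sum_t(\chi_t-\eta)g_{it}=0$ for every $i\in V$. It contains $(\eta,\dots,\eta)$ and is cut out of the cube by $n$ equations. Thus, it has a vertex with at most $n$ fractional coordinates. Rounding these to the nearest integer changes each utility by at most $n\kappa/2$. We can therefore take $E=\emptyset$ and $\lambda=n\kappa/2$.

For the second bound, let $\lambda=\frac12\sqrt{\kappa\ln(1/\kappa)}$ and set each $\chi_t$ to $1$ independently with probability $\eta$. The inequality of \citet{Hoe63} gives
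\[\Pr\bigl[v_i(\rhd_\chi)<v_i(p)-\lambda\bigr]\le\exp(-2\lambda^2/\kappa)=\sqrt\kappa\qquad\text{for all }i\in V.\]
So the set $E$ of voters for whom this event occurs has expected weight at most $\sqrt\kappa$, and $w(E)\le\sqrt\kappa$ for some $\chi$.
\end{proof}

We are now ready to prove our main result. A ranking is \emph{Pareto-optimal} if no other ranking gives all voters at least the same utility and some voter more.

\begin{theorem}\label{thm:main}
Consider any profile with $m$ candidates and $n$ input rankings, and let
\[\Delta=\min\bigl\{n(m-1)/2,\;m^{3/2}\sqrt{\ln m}\bigr\}.\]
There is a Pareto-optimal ranking that is in the $\Delta$-swap core and $\Delta$-protects minorities.
\end{theorem}
\begin{proof}
Let $\delta=\delta(n,2/m)$. We first check that $\delta N\le\Delta$. The first term of $\delta N$ equals $n(m-1)/2$. By the Cauchy--Schwarz inequality, the second term is at most
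\[m^{3/2}\Bigl(\frac1{\sqrt2}+\frac{\sqrt{\ln(m/2)}}{\sqrt8}\Bigr)\le m^{3/2}\sqrt{\frac1{2\ln2}+\frac18}\;\sqrt{\ln2+\ln(m/2)}\le m^{3/2}\sqrt{\ln m}.\]

Let $p$ be the lottery from Theorem~\ref{thm:lottery}, and let $\rhd^*$, $E$, and $\lambda$ be as in Lemma~\ref{lem:round}. Suppose that a coalition $S$ $\Delta$-blocks $\rhd^*$ via $\rhd'$. Then $v_i(\rhd')>v_i(\rhd^*)+1-w(S)+\delta$ for all $i\in S$. This implies that $w(S)>\delta\ge w(E)$, so $S'=S\setminus E$ is non-empty. Every $i\in S'$ satisfies
\[v_i(\rhd')>v_i(p)-\lambda+1-w(S)+\lambda+w(E)\ge v_i(p)+1-w(S').\]
Hence, $S'$ blocks $p$, a contradiction.

For minority protection, fix a coalition $S$. If $S\subseteq E$, then $w(S)\le\delta$ and there is nothing to show. Otherwise, some $i\in S\setminus E$ has $v_i(p)\ge\min\{w(S\setminus E),\frac12\}$, and so $v_i(\rhd^*)\ge\min\{w(S),\frac12\}-\delta$.

Both properties are preserved when no utility decreases. We can therefore apply Pareto improvements to $\rhd^*$ until it is Pareto-optimal.
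\end{proof}

Theorem~\ref{thm:main} also addresses the question of \citet{Led25} about groups of similar rankings. Such a group is treated almost as if its members had reported the same ranking.

\begin{corollary}\label{cor:cohesive}
Let $\rhd^*$ and $\Delta$ be as in Theorem~\ref{thm:main}. If all members of a coalition $S$ are within swap distance $r$ of some ranking, then $u_j(\rhd^*)\ge w(S)N-3r-\Delta$ for every $j\in S$.
\end{corollary}
\begin{proof}
The ranking in the statement gives each member a utility of at least $N-r$. As $S$ does not $\Delta$-block $\rhd^*$ via this ranking, some $i\in S$ has $u_i(\rhd^*)\ge w(S)N-r-\Delta$. Every $j\in S$ satisfies $\swap(\succ_i,\succ_j)\le2r$, so the claim follows from \eqref{eq:metric}.
\end{proof}

For instance, if $w(S)=0.9$ and $r=0.01N$, every member receives at least $0.87N-\Delta$. The bound proved for \psb{} and \fb{} by \citet{Led25} promises this group an average utility of about $0.225N$.

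\begin{remark}\label{rem:tight}
The allowance $(1-w(S))N$ is best possible. Consider two reverse rankings with weights $\alpha$ and $1-\alpha$. Their utilities always sum to $N$, so the swap core forces them to be exactly $\alpha N$ and $(1-\alpha)N$. If the allowance is multiplied by a constant $\theta<1$ and $\alpha=\frac12$, then every lottery is blocked by one of the two voters with a margin of at least $(1-\theta)N/2$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:lottery} uses only \eqref{eq:rev} and \eqref{eq:metric}. It therefore applies to any decision on $N$ binary issues in which utilities count agreements and the set of feasible outcomes is closed under negating all issues. The structure of rankings is needed only for the rounding.
\end{remark}

\section{General Pairwise Utilities and the Scaled Core}

We finally turn to the scaled core. Here, a voter with low utility may join a deviation for a very small gain, so the proof of Lemma~\ref{lem:repair} does not carry over. Moreover, general pairwise utilities come with no distance between voters that satisfies \eqref{eq:metric}. We show that a factor of $6/5$ compensates for both problems. The proof uses only \eqref{eq:rev}, which holds for all pairwise utilities.

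\begin{theorem}\label{thm:scaled}
For all weights and pairwise utilities, there is a reversal lottery in the $(\frac65,0)$-scaled core. If the utilities are $\kappa$-spread, there is a ranking in the $(\frac65,\delta(n,\kappa))$-scaled core.
\end{theorem}
\begin{proof}
For a reversal lottery $p$, let $z_i(p)=\frac65v_i(p)$. We call a pair $(p,c)$ with $c\in[\frac35,1]$ \emph{admissible} if
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item every coalition $B$ has a member $i$ with $z_i(p)\ge\min\{w(B),c\}$, and
\item $c\ge\frac45$, or there is a set $H\subseteq V$ with $w(H)\ge\frac85-c$ and $z_i(p)\ge c$ for all $i\in H$.
\end{enumerate}
A lottery with $\eta=\frac12$ is admissible together with $c=\frac35$. For each ranking, both conditions define closed sets of parameters $(\eta,c)$. Hence, there is an admissible pair $(p,c)$ with maximal $c$.

Assume for contradiction that a coalition $S$ of weight $\alpha=1-\varepsilon$ and a ranking $\rhd$ satisfy $\alpha v_i(\rhd)>z_i(p)$ for all $i\in S$. Then $z_i(p)<\alpha$ for all $i\in S$, so (i) implies that $c<\alpha$. For $\beta\in[0,\frac35]$, let $p_\beta=(\rhd,\frac56\beta)$. By \eqref{eq:rev},
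\begin{equation}\label{eq:beta}
z_i(p_\beta)=\beta+\bigl(\tfrac65-2\beta\bigr)v_i(\rhd)\ge\beta\qquad\text{for all }i\in V.
\end{equation}
We will find $\beta$ and $c'>c$ such that $(p_\beta,c')$ is admissible.

\medskip
\emph{Case 1: $\varepsilon\le\frac15$.}
Let $\beta=\varepsilon$. Then $\frac65-2\beta\ge\alpha$, so $z_i(p_\beta)>z_i(p)+\varepsilon$ for all $i\in S$. Since $c+\varepsilon<1$, there is $\theta>0$ such that $c'=c+\varepsilon+\theta\le1$ and $z_i(p_\beta)\ge z_i(p)+\varepsilon+\theta$ for all $i\in S$.

To verify (i), fix a coalition $B$. If $B\cap S=\emptyset$, then $w(B)\le\beta$ and \eqref{eq:beta} suffices. Otherwise, some $i\in B\cap S$ has $z_i(p)\ge\min\{w(B\cap S),c\}$, and thus $z_i(p_\beta)\ge\min\{w(B),c'\}$. Condition (ii) is clear if $c\ge\frac45$. Otherwise, the set $H\cap S$ has weight at least $\frac85-c'$, and its members satisfy $z_i(p_\beta)\ge c'$.

\medskip
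\emph{Case 2: $\varepsilon>\frac15$.}
Now $c<\alpha<\frac45$, so the set $H$ from (ii) exists. Let $\beta=c-\frac35+\varepsilon$. Then $\frac15<\beta<\frac25$ and $w(H\cap S)\ge1-\beta$. Every $i\in H\cap S$ satisfies
\[v_i(\rhd)>\frac c\alpha\ge\frac{c-(c-\frac35)}{\alpha-(c-\frac35)}=\frac{3}{5(1-\beta)},\]
where the second inequality uses $\frac35\le c<\alpha$. For these voters, \eqref{eq:beta} gives
\[z_i(p_\beta)>\beta+\frac{3\,(\frac65-2\beta)}{5(1-\beta)}=\frac45+\frac{(\beta-\frac15)(\frac25-\beta)}{1-\beta}>\frac45.\]
A coalition that avoids $H\cap S$ has weight at most $\beta$ and is covered by \eqref{eq:beta}. Hence, $(p_\beta,\frac45)$ is admissible.

\medskip
Both cases contradict the maximality of $c$, so $p$ is in the $(\frac65,0)$-scaled core.

For the second claim, we apply Lemma~\ref{lem:round} to $p$ and write $\delta=\delta(n,\kappa)$. Suppose that $w(S)v_i(\rhd')>\frac65(v_i(\rhd^*)+\delta)$ for some ranking $\rhd'$ and all members $i$ of a coalition $S$. Then $w(S)>w(E)$, so $S'=S\setminus E$ is non-empty. Every $i\in S'$ satisfies
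\[w(S')v_i(\rhd')\ge w(S)v_i(\rhd')-w(E)>\tfrac65\bigl(v_i(p)-\lambda+\delta\bigr)-w(E)\ge\tfrac65v_i(p).\]
This contradicts the first claim.
\end{proof}

\begin{remark}
For Kemeny utilities, Theorem~\ref{thm:scaled} gives a ranking $\rhd^*$ for which no coalition $S$ and ranking $\rhd'$ satisfy $w(S)u_i(\rhd')>\frac65(u_i(\rhd^*)+\Delta)$ for all $i\in S$, with $\Delta$ as in Theorem~\ref{thm:main}. We do not claim that the two theorems can be met by the same ranking. Theorem~\ref{thm:scaled} also covers voters who rank only some of the candidates and count agreements on these. If each voter ranks at least $k\ge2$ candidates, the utilities are $\frac2k$-spread, so the normalized error is $O(\sqrt{(\log k)/k})$.
\end{remark}

\section{Conclusion}

We have shown that a single ranking can be stable against all coalitions up to a vanishing fraction of the pairwise comparisons, if the voters outside a coalition keep their proportional share of swaps. This holds although the Nash lottery cannot be approximated by any ranking. The reason is that the swap core always contains a lottery between one ranking and its reverse, and these lotteries can be rounded. The same lotteries give a $6/5$-approximation of the scaled core, up to an additive error that vanishes for well-spread pairwise utilities.

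Three questions remain open. First, we do not know whether the $\Delta$-swap core always contains a ranking for some $\Delta<1$. A positive answer would contain the existence of rankings that satisfy uPJR as a special case. Second, it is open whether the factor $6/5$ can be reduced to $1$ for Kemeny utilities. Our proof of Theorem~\ref{thm:scaled} ignores the distances between voters, which were decisive for the swap core. Third, \dr{} searches over all rankings in each round, and we have no polynomial bound on the number of rounds. A rule that is as easy to compute as \psb{} and approaches the swap core would make these guarantees usable in practice.

\end{document}
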